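# Limits on the selection of the most informative nodes in a noisy DeGroot model with uncertain weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing $s$ out of $n$ agents to poll, in order to estimate their average opinion, requires influence weights that are rarely known exactly. We study the undirected DeGroot model with stubborn agents, under Gaussian noise whose variance is inversely proportional to the weighted degree. With exact weights, the Greedy Algorithm attains a fraction $1-1/e$ of the optimal variance reduction. We show that if the weights are known only up to a fixed factor $\lambda>1$, then every selection rule, even randomized and computationally unbounded, loses a power of $n/s$ in the worst case. The best exponent is $2(\lambda-1)$ to first order as $\lambda\to1$. As $\lambda\to\infty$ it tends to $1$, which uniform sampling already achieves. For the Greedy Algorithm and $\lambda\le2$, the exponent is exactly $\lambda-1/\lambda$. The guarantees follow from a sharp distortion inequality for correlations that holds on every finite resistor network.

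## I. Introduction

An opinion poll reaches few people, so its accuracy depends on who they are. When opinions are shaped by social interaction, the network tells the pollster which answers say most about the rest of the population. Raineri, Como and Fagnani [1] formalize this in a noisy DeGroot model with stubborn agents. They score a set of agents by the reduction in the variance of the average opinion obtained by observing it, and they establish submodularity from the sign pattern of the precision matrix. Ma, Garnett and Schneider [2] had studied the same survey objective for Gaussian fields on graphs. By [3], greedy selection then attains a fraction $1-1/e$ of the optimum.

This guarantee assumes exact weights, and the conclusions of [1] ask how imprecise knowledge of the network affects the objective. We address that question when every weight is known up to a factor $\lambda$. A similar uncertainty model has been studied for influence maximization [4].

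Standard perturbation bounds do not settle it. Comparing quadratic forms shows that the *unexplained* share of the variance changes by a factor of at most $\lambda^2$. This gives no lower bound on the *explained* share once its nominal value is below $1-\lambda^{-2}$. Other stability estimates for networks and reversible chains depend on the number of nodes [5, Sec. 7.4] or on the mixing time [6]. Moreover, bounded changes of conductances can alter harmonic measure drastically [7], [8].

We make three contributions.

First, we determine exactly how much the explained share of a set can change. If that share is written as $1/\cosh^2\ell$, then $\ell$ changes by a factor of at most $\lambda$, whatever the size of the network. This is sharp for every $\ell$ and $\lambda$ (Theorem 1 and Example 1).

Second, we prove that no selection rule keeps a constant fraction of the optimum, for any fixed $\lambda>1$ (Theorem 2). A constant fraction is attainable precisely when the relative error of the weights is $O(1/\log(n/s))$ (Corollary 2).

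Third, we show that for $\lambda\le2$ the worst-case ratio of the Greedy Algorithm is $(s/n)^{\lambda-1/\lambda+o(1)}$ (Theorem 3). Exact optimization of the nominal model has the same exponent, while mixing with a uniform sample gives a smaller one (Proposition 3).

All results on the opinion model use the noise assumption (1) below. The negative ones already hold with one stubborn agent, equal weighted degrees (self-weights included) and i.i.d. Gaussian noise.

Theorem 1 is similar in spirit to Astala's power-law distortion theorem for planar quasiconformal maps [9]. Its proof bounds a sum of absolute values along electrical flows, a type of quantity studied in [10], by means of a special function in the manner of Burkholder [11]. None of these results is used. Biasing a tree, as we do in Theorem 2, is an idea from [7], [8].

**Notation.** A prime denotes transposition, $\mathbf 1$ is the all-one vector, and $x_+=\max\{x,0\}$. Subscripts $\mathcal K$ and $-\mathcal K$ select the indices inside and outside $\mathcal K$. Inequalities between vectors or matrices are entrywise. We write $x\lesssim y$ if $x\le by$ for a constant $b$ independent of $n$, $s$ and the size parameters of the constructions. We write $x\asymp y$ if also $y\lesssim x$.

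## II. Model and Problem Formulation

The agents form a set $\mathcal R$ of $n$ regular agents and a globally reachable set $\mathcal S$ of stubborn agents with known opinions $u$. The weight matrix $W$ is symmetric and nonnegative, and self-weights are allowed. Let $w_i=\sum_jW_{ij}$, and let $D$ be the diagonal matrix of the $w_i$, $i\in\mathcal R$. The regular opinions evolve as
$$X(t+1)=AX(t)+Bu+V(t+1),\qquad A=D^{-1}W_{\mathcal{RR}},\quad B=D^{-1}W_{\mathcal{RS}}.$$
We assume that the noise vectors are independent, with
$$V(t)\sim\mathcal N(0,\Sigma),\qquad \Sigma=D^{-1}.\tag{1}$$
This is the noise obtained when each opinion passed from $j$ to $i$ carries an independent Gaussian error of variance $1/W_{ij}$ (cf. [12]).

Some relation between noise and weights is needed in [1] as well, since the covariance $\Sigma(I-A^2)^{-1}$ stated there is not symmetric in general. We call $W$ *uniform* if $|\mathcal S|=1$ and $D=I$. For uniform weights the noise is i.i.d. and the formulas of [1] hold as written.

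Let $X$ be the equilibrium opinion vector, $C$ its covariance, and $Y=\mathbf 1'X/n$. Up to the factor $n^{-2}$, observing $X_{\mathcal K}$ reduces the variance of $Y$ by
$$F_W(\mathcal K)=(C\mathbf 1)_{\mathcal K}'(C_{\mathcal{KK}})^{-1}(C\mathbf 1)_{\mathcal K}.$$
Put $F_W^*=\max_{|\mathcal K|=s}F_W(\mathcal K)$. For nonempty $\mathcal K$, define the *explained share* $r_W$ and the *attenuation* $\ell_W\ge0$ by
$$r_W(\mathcal K)=\frac{F_W(\mathcal K)}{F_W(\mathcal R)}=\frac1{\cosh^2\ell_W(\mathcal K)}.$$
The name comes from the image attenuation of a two-port in circuit theory.

Two weight matrices are *$\lambda$-close* if $\lambda^{-1}\hat W\le W\le\lambda\hat W$. The pollster sees $\mathcal S$ and a nominal matrix $\hat W$, while the opinions follow a $\lambda$-close matrix $W$. A *selection rule* maps the nominal data to a possibly random set $\mathcal K$ of $s$ regular agents, with no limit on computation. The best ratio that can be guaranteed is
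$$\mathsf R(n,s,\lambda)=\sup_{\text{rules}}\ \inf_{\hat W,W}\ \frac{\mathbb E[F_W(\mathcal K)]}{F_W^*},$$
where the infimum is over $\lambda$-close pairs with $n$ regular agents. The function $F_W$ credits the pollster with the best estimator for the true weights. Thus $\mathsf R$ measures only the loss due to the choice of agents.

## III. Preliminary Results

We first translate the model into electrical terms and introduce the networks used in the lower bounds. The proofs for this section are in the Appendix.

A *network* is a finite connected graph with conductances $c_e>0$ and a distinguished ground vertex. We identify it with its grounded Laplacian $L$, defined by
$$f'Lg=\sum_e c_e\,\nabla_ef\,\nabla_eg .$$
Here $f$ and $g$ vanish at the ground, and $\nabla_e$ is the difference along the arbitrarily oriented edge $e$. The matrix $L$ is positive definite and $L^{-1}\ge0$. Two networks on the same graph are $\lambda$-close if corresponding conductances differ by a factor of at most $\lambda$.

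For nonzero vectors $\alpha,\mu\ge0$, define $\ell_L(\alpha,\mu)\in[0,\infty]$ by
$$\frac1{\cosh\ell_L(\alpha,\mu)}=\frac{\alpha'L^{-1}\mu}{\sqrt{\alpha'L^{-1}\alpha\;\mu'L^{-1}\mu}}.\tag{2}$$
The right-hand side is the correlation between two nonnegative combinations of a Gaussian vector with covariance $L^{-1}$.

Part (i) of the next proposition is the property underlying [1].

**Proposition 1.** *Assume (1).*

*(i) $F_W$ is monotone and submodular, and $F_W(\mathcal K)\le\sum_{i\in\mathcal K}F_W(\{i\})$. A uniformly random set of size $s$ satisfies $\mathbb E[r_W(\mathcal K)]\ge s/n$.*

*(ii) There is a network $L(W)$, whose vertices include $\mathcal R$, such that*
$$\ell_W(\mathcal K)=\min_\mu\ \ell_{L(W)}(\mathbf 1_{\mathcal R},\mu).$$
*Here $\mathbf 1_{\mathcal R}$ is the indicator of $\mathcal R$, and $\mu$ ranges over nonzero nonnegative vectors supported in $\mathcal K$. If $W,\hat W$ are $\lambda$-close, so are $L(W),L(\hat W)$.*

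Conversely, every network is a limit of opinion models. Define the *score* of a vertex by
$$\phi_L(i)=\frac{(L^{-1}\mathbf 1)_i^2}{(L^{-1})_{ii}}.$$

**Lemma 1.** *Let $L$ be a network with non-ground vertex set $\mathcal R$. For small $\varepsilon>0$, the weights $W_{\mathcal{RR}}=I-\varepsilon L$ and $W_{\mathcal{RS}}=\varepsilon L\mathbf 1$ are uniform. As $\varepsilon\to0$,*
$$2\varepsilon C\to L^{-1},\qquad 2\varepsilon F_W(\{i\})\to\phi_L(i).$$
*The function $F_W$ is additive over the components obtained by deleting the ground. For $\lambda>1$, two $\lambda$-close networks give $\lambda$-close weights for all small $\varepsilon$.*

For given $n$ and $s$, each of our lower bounds involves finitely many networks. We always realize them with a common $\varepsilon$, so small that $2\varepsilon F_W(\{i\})$ is within a factor $2$ of $\phi_L(i)$ for all $i$.

Let $T$ be a network, whose non-ground vertices we call *sites*, and let $m=(m_v)$ be positive integers. The *expansion* of $T$ replaces site $v$ by $m_v$ vertices. The conductance between sites $v$ and $v'$ is divided equally among the $m_vm_{v'}$ pairs. The ground conductance of $v$ is divided equally among its $m_v$ vertices.

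**Lemma 2.** *Let $L$ be the expansion of $T$, and let $\Gamma=T^{-1}$. Then $\mathbf 1'L^{-1}\mathbf 1=m'\Gamma m$, and a vertex $i$ of site $v$ has*
$$\phi_L(i)=\frac{(\Gamma m)_v^2}{\Gamma_{vv}+(m_v-1)/T_{vv}}\le\frac{T_{vv}(\Gamma m)_v^2}{m_v}.\tag{3}$$

A *ladder* has sites $0,\dots,J$, with $J\ge1$. Consecutive sites are joined with conductance $c$. Each interior site has ground conductance $\kappa$, and each end site has $\kappa/2$. Its *rate* $\theta>0$ is defined by $2\sinh(\theta/2)=\sqrt{\kappa/c}$.

For $N>1$ and $\beta>0$, an *$(N,\beta)$-ladder* is the expansion of a ladder with
$$J=\lceil\beta^{-1}\log N\rceil,\qquad m_j=\lceil e^{\beta(J-j)}\rceil.$$
The single vertex of site $J$ is its *tip*.

**Proposition 2.** *(i) The inverse Laplacian of a ladder is*
$$\Gamma_{jk}=\frac{\cosh(j\theta)\cosh((J-k)\theta)}{c\sinh\theta\,\sinh(J\theta)},\qquad j\le k.\tag{4}$$
*(ii) If $\beta>\theta$, an $(N,\beta)$-ladder has $\asymp N$ vertices, and for $i$ in site $j$,*
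$$\phi(i)\asymp Ne^{(\beta-2\theta)j},\qquad \phi(\mathrm{tip})\asymp N^{2-2\theta/\beta}.\tag{5}$$
*The constants are uniform when $c$, $\theta$ and $\beta-\theta$ range over a compact subset of $(0,\infty)$.*

Given $a>0$, we use ladders in three states.

| State | $c$ | $\kappa$ | Rate |
|---|---|---|---|
| nominal | $1$ | $4a^2$ | $\theta_0=2\operatorname{arsinh}a$ |
| open | $\lambda$ | $4a^2/\lambda$ | $\theta_-=2\operatorname{arsinh}(a/\lambda)$ |
| closed | $1/\lambda$ | $4a^2\lambda$ | $\theta_+=2\operatorname{arsinh}(\lambda a)$ |

The open and closed states are both $\lambda$-close to the nominal one. For $\lambda>1$,
$$\theta_-<\theta_0<\theta_+<\lambda\theta_0,\qquad \lim_{a\to0}\theta_\pm/\theta_0=\lambda^{\pm1}.\tag{6}$$

## IV. Main Results

Our first result determines the effect of the uncertainty on the objective.

**Theorem 1.** *(i) For $\lambda$-close networks $L,\hat L$ and nonzero $\alpha,\mu\ge0$,*
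$$\lambda^{-1}\ell_{\hat L}(\alpha,\mu)\le\ell_L(\alpha,\mu)\le\lambda\,\ell_{\hat L}(\alpha,\mu).$$
*(ii) Under (1), for $\lambda$-close weights $W,\hat W$ and nonempty $\mathcal K\subseteq\mathcal R$,*
$$\lambda^{-1}\ell_{\hat W}(\mathcal K)\le\ell_W(\mathcal K)\le\lambda\,\ell_{\hat W}(\mathcal K).$$

The proof rests on an inequality for pairs of superharmonic functions.

**Lemma 3.** *Let $L$ be a network, let $0<\ell<\infty$, and put $\chi=\cosh\ell$. Suppose that*
$$Lf\ge0,\qquad Lg\ge0,\qquad f'Lf=g'Lg=1,\qquad f'Lg=1/\chi.$$
*Let $Q(y)=y_1^2+y_2^2-2\chi y_1y_2$. Then*
$$\sum_ec_e\,Q(\nabla_ef,\nabla_eg)_+\le\ell\tanh\ell.$$

*Proof.* We construct a planar vector field whose increments dominate $Q_+$, and then sum by parts.

**Step 1: a concave function.** Let
$$q(t)=-Q(t,1)=\sinh^2\ell-(\chi-t)^2 .$$
On $\mathcal I=[1/\chi,\chi]$, the function $q$ is increasing, and it is positive because $q(1/\chi)=1-\chi^{-2}$. For $t>0$, let $\bar t$ be the point of $\mathcal I$ nearest to $t$. Define
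$$p(t)=\frac{\sinh^2\ell}{q(\bar t)},\qquad \psi(t)=\int_1^tp(x)\,dx .$$
Since $p$ is continuous and nonincreasing, $\psi$ is $C^1$ and concave. It is affine on each side of $\mathcal I$. We have $p(\chi)=1$ and
$$\psi(\chi)=\sinh\ell\;\operatorname{artanh}\frac{\chi-1}{\sinh\ell}=\frac\ell2\sinh\ell.$$
The tangent line at $\chi$ therefore gives
$$\psi(t)\le t-\chi+\tfrac\ell2\sinh\ell\qquad(t>0).\tag{7}$$
Finally, $q(1/t)=q(t)/t^2$ implies
$$p(1/t)=t^2p(t),\qquad\psi(1/t)=-\psi(t)\qquad(t\in\mathcal I).\tag{8}$$

**Step 2: the vector field.** On the open positive quadrant, define the $C^1$ field
$$\xi(x)=\big(x_2\,\psi(x_1/x_2),\ x_1\,\psi(x_2/x_1)\big).$$
It is homogeneous of degree one, and linear on each of the sectors $x_1/x_2\ge\chi$ and $x_1/x_2\le1/\chi$. Hence it extends continuously to the closed quadrant, with $\xi(0)=0$.

Put $t=x_1/x_2$. For $t\in\mathcal I$, (8) shows that the Jacobian is
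$$\partial\xi(x)=\begin{pmatrix}p(t)&\psi(t)-tp(t)\\-\psi(t)-tp(t)&t^2p(t)\end{pmatrix}.$$
On each outer sector the Jacobian is constant and equals its value on the bounding ray. Thus, throughout the open quadrant,
$$y'\,\partial\xi(x)\,y=p(\bar t)(y_1-\bar ty_2)^2\qquad(y\in\mathbb R^2).$$
This expression is nonnegative. It is also at least $Q(y)$, by the following identity applied at $\bar t$:
$$\sinh^2\ell\,(y_1-ty_2)^2-q(t)Q(y)=\big((t-\chi)y_1+(1-\chi t)y_2\big)^2.$$
Integrating along the segment from $\tilde x$ to $x$ gives
$$Q(x-\tilde x)_+\le(x-\tilde x)'\big(\xi(x)-\xi(\tilde x)\big).\tag{9}$$
By continuity, (9) holds on the closed quadrant.

**Step 3: summation.** Since $L^{-1}\ge0$, both $f$ and $g$ are nonnegative. Apply (9) to the values of $(f,g)$ at the two ends of each edge, the ground having value $(0,0)$. Summing with weights $c_e$ yields
$$\sum_ec_e\,Q(\nabla_ef,\nabla_eg)_+\le\sum_i(Lf)_i\,\xi_1(f_i,g_i)+\sum_i(Lg)_i\,\xi_2(f_i,g_i).$$
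By (7), $\xi_1(x)\le x_1+(\frac\ell2\sinh\ell-\chi)x_2$. As $Lf\ge0$, the first sum on the right is at most
$$f'Lf+\big(\tfrac\ell2\sinh\ell-\chi\big)f'Lg=\tfrac\ell2\tanh\ell.$$
The second sum obeys the same bound by symmetry. ∎

*Proof of Theorem 1.* (i) We may assume $\lambda>1$. The attenuation is $0$ exactly when $\alpha$ and $\mu$ are proportional. It is $\infty$ exactly when every path between their supports passes through the ground. Neither condition depends on the conductances, so we may exclude both.

Interpolate from $\hat L$ to $L$ by
$$c_e(\tau)=\hat c_e\exp(\tau\omega_e),\qquad 0\le\tau\le\log\lambda,\qquad|\omega_e|\le1.$$
Write $L$ and $\ell$ for the network and the attenuation at parameter $\tau$, and let $\rho=1/\cosh\ell$. The functions
$$f=\frac{L^{-1}\alpha}{\sqrt{\alpha'L^{-1}\alpha}},\qquad g=\frac{L^{-1}\mu}{\sqrt{\mu'L^{-1}\mu}}$$
satisfy the hypotheses of Lemma 3. Let $Q_e=Q(\nabla_ef,\nabla_eg)$. Differentiating (2) in $\tau$ gives
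$$\dot\rho=-f'\dot Lg+\frac\rho2\big(f'\dot Lf+g'\dot Lg\big)=\frac\rho2\sum_e\omega_ec_eQ_e.$$
Since $\sum_ec_eQ_e=1+1-2=0$, Lemma 3 yields
$$|\dot\rho|\le\frac\rho2\sum_ec_e|Q_e|=\rho\sum_ec_e(Q_e)_+\le\rho\,\ell\tanh\ell.$$
On the other hand, $\dot\rho=-\rho\,\dot\ell\tanh\ell$. Hence $|\dot\ell|\le\ell$, and integration over $[0,\log\lambda]$ proves (i).

(ii) Apply (i) to each $\mu$ in Proposition 1(ii), and take the minimum. ∎

**Example 1 (Theorem 1 is sharp at every value).** Fix $\ell_0>0$ and $\lambda>1$. Expand a ladder with $m_1=\dots=m_J=1$, realize it by Lemma 1, and observe the vertex of site $J$. Let $\varepsilon\to0$ and then $m_0\to\infty$. By Lemma 2 and (4), the explained share tends to
$$\frac{\Gamma_{0J}^2}{\Gamma_{00}\Gamma_{JJ}}=\frac1{\cosh^2(J\theta)}.$$
So the attenuation tends to $J\theta$. Choose $a$ such that $J\theta_0=\ell_0$, and let $J\to\infty$. By (6), the attenuations of the closed and open states tend to $\lambda\ell_0$ and $\ell_0/\lambda$. Neither inequality of Theorem 1 can therefore be improved, even for uniform weights and one observed agent.

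**Corollary 1.** *Under (1), $\lambda$-close weights satisfy $r_W(\mathcal K)/4\ge(r_{\hat W}(\mathcal K)/4)^\lambda$ for every nonempty $\mathcal K$.*

*Proof.* Use Theorem 1(ii), the identity $r/4=(e^\ell+e^{-\ell})^{-2}$, and the inequality $e^{\lambda\ell}+e^{-\lambda\ell}\le(e^\ell+e^{-\ell})^\lambda$. ∎

We now turn to the lower bound for arbitrary rules. In Example 1, the pollster could avoid the loss by observing an agent closer to site $0$. The geometric site sizes of an $(N,\beta)$-ladder remove this option, because they make such agents individually noisy.

**Theorem 2.** *For $\lambda>1$, let*
$$\gamma(\lambda)=\max\left\{\frac{\lambda^2-1}{2\lambda^2-1},\ 1-\frac3\lambda\right\}.$$
*(i) For every $\eta>0$ there is $b=b(\lambda,\eta)$ such that, for all $1\le s\le n$,*
$$\mathsf R(n,s,\lambda)\le b\,(s/n)^{\gamma(\lambda)-\eta}.$$
*(ii) There is an absolute constant $b_0$ such that $\mathsf R(n,s,\lambda)\le b_0(s/n)^{(\lambda-1)/7}$ for all $1<\lambda\le2$ and $1\le s\le n$.*

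*Both bounds hold even if $W$ and $\hat W$ are required to be uniform.*

*Proof.* Since $\mathsf R\le1$, we may assume that $n/s$ exceeds a constant. Each construction consists of pieces that share only the ground. We pad it to exactly $n$ vertices with vertices joined only to the ground, with conductance $1$. These have score $1$.

We fix a nominal network and draw a $\lambda$-close true network $L$ at random. Suppose that $\mathbb E[\phi_L(i)]\lesssim N$ for every vertex $i$. Suppose also that every outcome has $s$ vertices, in distinct pieces, with score $\gtrsim\Phi$.

The output of a rule is independent of $L$. Proposition 1(i) and Lemma 1 then give $\mathbb E[\varepsilon F_W(\mathcal K)]\lesssim sN$, while $\varepsilon F^*_W\gtrsim s\Phi$ for every outcome. For every rule, some outcome thus has expected ratio $\lesssim N/\Phi$, so that
$$\mathsf R(n,s,\lambda)\lesssim N/\Phi.\tag{10}$$

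**Ladders.** Fix $a>0$ and set
$$\beta=2\theta_+,\qquad d=1-\theta_-/\theta_+,\qquad M=\lceil N^d\rceil.$$
The nominal network consists of $sM$ nominal $(N,\beta)$-ladders. We choose $N$ so that they fit in $n$ vertices and $N^{1+d}\asymp n/s$. In the true network, a uniformly random set of $s$ ladders is open and the others are closed.

By (5), every vertex of a closed ladder has score $\asymp N$. In an open ladder, every vertex has score $\lesssim N^{1+d}$, and the tip has score $\asymp N^{1+d}$. A given ladder is open with probability $1/M$, so every expected score is $\lesssim N$. Hence (10) gives
$$\mathsf R(n,s,\lambda)\lesssim N^{-d}\asymp(s/n)^{d/(1+d)}.$$
By (6), the exponent tends to $(\lambda^2-1)/(2\lambda^2-1)$ as $a\to0$. This proves (i) for the first term of $\gamma$.

For (ii), take $a=1$. For $1<\lambda\le2$, the constants of Proposition 2 are then absolute, and
$$\frac d{1+d}=\frac{\theta_+-\theta_-}{2\theta_+-\theta_-}\ge\frac{2(\lambda-1)/\sqrt5}{4\operatorname{arsinh}2}\ge\frac{\lambda-1}7.$$

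**Trees.** It remains to treat the second term of $\gamma$, for $\lambda>3$. Let $J$ be the largest integer with $s(J+1)2^J\le n$, and put $N=2^J$.

Take a complete binary tree of depth $J$ with root $o$. Give every site ground conductance $\kappa=1/(16\lambda)$. Expand it with $m_v=2^{J-j}$ at depth $j$, so that each depth contains $N$ vertices. We use $s$ copies of this piece.

In the nominal network, all tree edges have conductance $1$ before expansion. In the true network, each copy has a uniformly random leaf $z$. The edges on the path from $o$ to $z$ have conductance $\lambda$, the other tree edges have conductance $1/\lambda$, and $\kappa$ is unchanged.

Let $T$ be one true tree before expansion, and let $\Gamma=T^{-1}$. All eigenvalues of $T$ are at least $\kappa$. Also $T_{vv}\le4\lambda$ and $\|m\|_2^2\le2N^2$. Summing (3) over the copy gives
$$\sum_i\phi_L(i)\le4\lambda\|\Gamma m\|_2^2\le8\lambda\kappa^{-2}N^2.$$
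By symmetry, the $N$ vertices at any one depth have the same expected score. Thus $\mathbb E[\phi_L(i)]\lesssim N$.

To bound the score of $z$, define $\theta>0$ by
$$2\lambda(\cosh\theta-1)=\kappa+1/\lambda.$$
Then $\theta\le\sqrt{17}/(4\lambda)$. Let $h$ equal $e^{-\theta j}$ at the depth-$j$ site of the path from $o$ to $z$, and $0$ elsewhere.

We have $(Th)_v=0$ at interior sites of the path, and $(Th)_v\le0$ off the path. At the leaf,
$$(Th)_z=(\lambda+\kappa-\lambda e^\theta)h_z\le0,$$
because $e^\theta-1\ge2(\cosh\theta-1)$. At the root, $(Th)_o\le4\lambda$. As $\Gamma\ge0$, it follows that
$$e^{-\theta J}=(\Gamma Th)_z\le4\lambda\Gamma_{zo}.$$
Using (3) with $m_z=1$, $m_o=N$ and $\Gamma_{zz}\le1/\kappa$, we obtain
$$\phi_L(z)\ge\kappa N^2\Gamma_{zo}^2\gtrsim N^{2-2\theta/\log2}\ge N^{2-3/\lambda}.$$
Now (10) gives $\mathsf R(n,s,\lambda)\lesssim N^{-(1-3/\lambda)}$. Since $n/s\asymp N\log N$, this completes the proof of (i). ∎

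## V. Greedy Algorithm Analysis

The Greedy Algorithm of [1], run on the nominal weights, starts from the empty set. At each of $s$ steps it adds an agent with the largest increment of $F_{\hat W}$. By Proposition 1(i) and [3], its output $\hat{\mathcal K}$ satisfies
$$F_{\hat W}(\hat{\mathcal K})\ge(1-1/e)F^*_{\hat W}.$$
The next theorem describes how this set performs in the true model.

**Theorem 3.** *(i) Under (1), for every $\lambda\ge1$ and all $\lambda$-close $W,\hat W$,*
$$\frac{F_W(\hat{\mathcal K})}{F_W^*}\ge\Big(1-\frac1e\Big)^{\lambda}\Big(\frac s{4n}\Big)^{\lambda-1/\lambda}.$$
*(ii) Let $1<\lambda\le2$ and $\eta>0$. There is $b=b(\lambda,\eta)$ such that, for all $1\le s\le n$, some $\lambda$-close uniform weights satisfy*
$$\frac{F_W(\hat{\mathcal K})}{F_W^*}\le b\,\Big(\frac sn\Big)^{\lambda-1/\lambda-\eta}$$
*for every way of breaking ties. The same bound holds for every exact maximizer of $F_{\hat W}$ among sets of size $s$.*

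*Proof.* (i) Let $x$ and $\hat x$ be the maxima of $r_W/4$ and $r_{\hat W}/4$ over sets of size $s$. Apply Corollary 1 to $\hat{\mathcal K}$ and, with the two matrices exchanged, to a true optimum. This gives
$$\frac{F_W(\hat{\mathcal K})}{F_W^*}\ge\Big(1-\frac1e\Big)^\lambda\,\frac{\hat x^\lambda}x,\qquad \hat x\ge x^\lambda.\tag{11}$$
Hence $\hat x^\lambda/x\ge\hat x^{\lambda-1/\lambda}$. Proposition 1(i) gives $\hat x\ge s/(4n)$, which proves (i).

(ii) We may again assume that $n/s$ is large. Fix $a>0$ and put
$$\beta_1=2(1+a)\theta_0,\qquad\beta_2=2\theta_0.$$
Take $s$ copies of the $(N,\beta_1)$-ladder, called *decoys*, and $s$ copies of the $(N,\beta_2)$-ladder. Choose $N\asymp n/s$ so that they fit, and pad as before.

In the nominal network all ladders are nominal. In the true network the decoys are closed and the other ladders are open. Since $\lambda\le2$, (6) gives $\theta_+<2\theta_0$, so (5) applies in every case.

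Let $i$ be an agent chosen by the Greedy Algorithm. Just before that step, some decoy contains no chosen agent. Its tip $z$ offers the increment $F_{\hat W}(\{z\})$. By submodularity,
$$F_{\hat W}(\{i\})\ge F_{\hat W}(\{z\}).\tag{12}$$
The same inequality holds for each member $i$ of an exact maximizer $\mathcal K$. To see this, exchange $i$ for the tip of a decoy that $\mathcal K\setminus\{i\}$ does not meet.

By (5), nominal scores are $\asymp Ne^{2a\theta_0j}$ in site $j$ of a decoy, and $\lesssim N$ outside the decoys. For large $N$, (12) therefore forces $i$ to lie in a decoy, within a bounded number of sites of the tip. Its true score is then $\asymp N^{2-2\theta_+/\beta_1}$.

The $s$ tips of the open ladders have true score $\asymp N^{2-\theta_-/\theta_0}$. By Proposition 1(i) and Lemma 1, the ratio is $\lesssim N^{-\zeta}$, where
$$\zeta=\frac{\theta_+}{(1+a)\theta_0}-\frac{\theta_-}{\theta_0}.$$
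By (6), $\zeta\to\lambda-1/\lambda$ as $a\to0$. ∎

**Remark 1.** A uniform sample ignores the network and always has expected ratio at least $s/n$. The exponent $\lambda-1/\lambda$ exceeds $1$ exactly when $\lambda>(1+\sqrt5)/2$. Beyond the golden ratio, and for large $n/s$, the Greedy Algorithm thus has a poorer worst case than uniform sampling. This includes $\lambda>2$, since the worst case is monotone in $\lambda$.

Mixing the two methods gives an exponent smaller than both $1$ and $\lambda-1/\lambda$, for every $\lambda>1$.

**Proposition 3.** *Assume (1). The rule that returns $\hat{\mathcal K}$ or a uniformly random set of size $s$, each with probability $1/2$, shows that*
$$\mathsf R(n,s,\lambda)\ge\frac12\Big(1-\frac1e\Big)^\lambda\Big(\frac s{4n}\Big)^{1-1/\lambda^2}.$$

*Proof.* Let $\delta=s/(4n)$. By (11), the ratio of $\hat{\mathcal K}$ is at least $(1-1/e)^\lambda x^{\lambda^2-1}$. By Proposition 1(i), the expected ratio of the random set is at least $\delta/x$. Use the first bound if $x\ge\delta^{1/\lambda^2}$, and the second otherwise. ∎

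The best exponent over all rules therefore lies between $\gamma(\lambda)$ and $1-1/\lambda^2$. Both bounds equal $2(\lambda-1)+O((\lambda-1)^2)$ near $\lambda=1$, and both tend to $1$ as $\lambda\to\infty$.

**Example 2.** For $\lambda=1.1$, the greedy exponent is about $0.191$, and the best exponent over all rules lies between $0.147$ and $0.174$. For $\lambda=2$, the greedy exponent is $3/2$, and the best exponent lies between $3/7$ and $3/4$.

**Corollary 2.** *Assume (1). Along any sequence of triples $(n,s,\lambda)$ with $n/s\to\infty$, the ratio $\mathsf R(n,s,\lambda)$ stays bounded away from zero if and only if*
$$\lambda-1=O\big(1/\log(n/s)\big).$$
*In that case the Greedy Algorithm attains a constant ratio.*

*Proof.* Sufficiency follows from Theorem 3(i). For necessity, note that $\mathsf R$ is nonincreasing in $\lambda$. Theorem 2(ii) then shows that $(\min\{\lambda,2\}-1)\log(n/s)$ must be bounded. ∎

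## VI. Conclusions

Under the noise model (1), a factor $\lambda$ of uncertainty in the weights changes the attenuation of a set of agents by at most the same factor, and this is sharp. A small explained share can thus be raised to the power $\lambda$ or $1/\lambda$. Our constructions turn this effect into a polynomial loss for every selection rule. The constant-factor guarantee of [1] therefore cannot be extended to weights with a fixed relative error.

Two exponents remain undetermined. For the Greedy Algorithm, we proved tightness only for $\lambda\le2$. For arbitrary rules, our bounds agree to first order at $\lambda=1$ and in the limit $\lambda\to\infty$, but leave a gap at each fixed $\lambda>1$.

## Appendix

### A. Proof of Proposition 1

The matrix $A$ is Schur stable because $\mathcal S$ is globally reachable. Since $AD^{-1}=D^{-1}A'$,
$$C=\sum_{t\ge0}A^tD^{-1}(A')^t=(I-A^2)^{-1}D^{-1}.$$
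Hence
$$H:=C^{-1}=D-W_{\mathcal{RR}}D^{-1}W_{\mathcal{RR}}$$
is positive definite with nonpositive off-diagonal entries.

(i) We follow the walk expansion of [1]. Let $\nu$ be the largest eigenvalue of $H$, and put $\Theta=I-H/\nu$. Then $\Theta\ge0$, and all its principal submatrices have spectrum in $[0,1)$. The conditional covariance of $X_{-\mathcal K}$ given $X_{\mathcal K}$ is
$$(H_{-\mathcal K-\mathcal K})^{-1}=\nu^{-1}\sum_{l\ge0}(\Theta_{-\mathcal K-\mathcal K})^l\ge0.$$
Therefore
$$F_W(\mathcal K)=\mathbf 1'H^{-1}\mathbf 1-\mathbf 1'(H_{-\mathcal K-\mathcal K})^{-1}\mathbf 1$$
equals $\nu^{-1}$ times the total $\Theta$-weight of the walks that meet $\mathcal K$. The indicator that a fixed walk meets $\mathcal K$ is monotone, submodular and subadditive in $\mathcal K$. For a uniformly random set of size $s$, its mean is at least $s/n$. Summing over walks proves (i).

(ii) Let
$$L(W)=\begin{pmatrix}D&-W_{\mathcal{RR}}\\-W_{\mathcal{RR}}&D\end{pmatrix}.$$
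This is a network on two copies of $\mathcal R$. Vertex $i$ of the first copy is joined to vertex $j$ of the second with conductance $W_{ij}$. Each copy of $i$ has ground conductance $\sum_{j\in\mathcal S}W_{ij}$. Global reachability makes the network connected, and $\lambda$-closeness is inherited from the weights.

Identify $\mathcal R$ with the first copy. By the Schur complement formula, the corresponding block of $L(W)^{-1}$ is $C$. For $\mu$ supported in $\mathcal K$, Cauchy–Schwarz gives
$$\frac{(\mathbf 1'C\mu)^2}{\mu'C\mu}\le F_W(\mathcal K).$$
Equality holds for the regression coefficients
$$\mu_{\mathcal K}=(C_{\mathcal{KK}})^{-1}(C\mathbf 1)_{\mathcal K}=\mathbf 1-H_{\mathcal K,-\mathcal K}(H_{-\mathcal K-\mathcal K})^{-1}\mathbf 1\ge\mathbf 1.$$
Dividing by $\mathbf 1'C\mathbf 1$ and using (2) proves (ii). ∎

### B. Proofs of Lemmas 1 and 2

*Lemma 1.* The vector $L\mathbf 1\ge0$ lists the ground conductances. For small $\varepsilon$, the weights are thus nonnegative with $w_i=1$, and
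$$2\varepsilon C=2\varepsilon\big(I-(I-\varepsilon L)^2\big)^{-1}=\big(L-\tfrac\varepsilon2L^2\big)^{-1}\to L^{-1}.$$
The matrix $C$ is block diagonal over the components, which gives additivity. Off-diagonal weights are $\varepsilon$ times conductances, and self-weights tend to $1$. This proves the last claim. ∎

*Lemma 2.* A vector supported on site $v$ with zero sum is an eigenvector of $L$ with eigenvalue $T_{vv}/m_v$. A vector with constant value $h_v$ on each site $v$ is mapped by $L$ to the vector with values $(Th)_v/m_v$. These two kinds of vectors span the space. For $i$ in site $v$ and $i'$ in site $v'$, it follows that
$$(L^{-1})_{ii'}=\Gamma_{vv'}+\frac{m_v1_{\{i=i'\}}-1_{\{v=v'\}}}{T_{vv}}.$$
In particular $(L^{-1}\mathbf 1)_i=(\Gamma m)_v$, and both identities follow. The inequality in (3) follows from $\Gamma_{vv}\ge1/T_{vv}$. ∎

### C. Proof of Proposition 2

(i) We have $\kappa=2c(\cosh\theta-1)$. The ladder Laplacian $T$ is therefore tridiagonal, with off-diagonal entries $-c$. Its diagonal entries are $2c\cosh\theta$ in the interior and $c\cosh\theta$ at the ends.

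The sequence $\cosh(j\theta)$ is annihilated by rows $0,\dots,J-1$ of $T$, and $\cosh((J-j)\theta)$ by rows $1,\dots,J$. Hence
$$j\mapsto\cosh(\min\{j,k\}\theta)\,\cosh((J-\max\{j,k\})\theta)$$
is annihilated by every row except row $k$. By the addition formulas, row $k$ gives $c\sinh\theta\sinh(J\theta)$. This proves (4).

(ii) We have $e^{\beta J}\asymp N$ and $m_j\asymp Ne^{-\beta j}$, so $\sum_jm_j\asymp N$. By (4), $\Gamma_{jk}\asymp e^{-\theta|j-k|}$. Thus
$$(\Gamma m)_j\asymp N\sum_ke^{-\theta|j-k|-\beta k}\asymp Ne^{-\theta j}.$$
The lower bound comes from the term $k=0$. The upper bound uses $|j-k|\ge j-k$ and $\beta>\theta$.

The denominator in (3) is $\asymp m_j$, and (5) follows. All constants can be taken continuous in $c$, $\theta$ and $\beta-\theta$, which gives the stated uniformity. ∎
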